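# Model-checking ATL for Two Blind Agents without a Common Clock is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dima and Ţiplea proved that ATL model checking under imperfect information and perfect recall is undecidable, using two agents who share a clock and make interlocking observations. We remove the observations and disturb only the clock. The agents still move in lock step, but their strategies must succeed whatever each of them remembers from before the game. Under this semantics, safety is $\Pi^0_1$-complete and reachability is $\Sigma^1_1$-complete for structures with just two agents, both blind and with two actions each. Safety is decidable for a team with one blind agent, provided that its other members see the state and the state records the blind agent's last action.

## 1. Introduction

Alternating-time temporal logic (ATL) [2] describes what teams of agents can enforce in a concurrent game structure. Dima and Ţiplea [9] showed that its model checking problem is undecidable under imperfect information and perfect recall. They simulate a Turing machine with two cooperating agents and one opponent, and they attribute the undecidability to the way in which the two agents' indistinguishability relations are interrelated.

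Later work has followed this diagnosis. Decidability can be recovered when information is hierarchical [4, 6] or when the state recurrently becomes common knowledge [5]. Restricting the agents to finite memory does not recover it [16]. In the recent classification of message adversaries by Bollig et al. [7], undecidability again comes from chains of indistinguishable histories.

The construction of [9] has a second ingredient. Both agents know the length of the history, and their strategies use it to decide which machine step to simulate. We ask how much depends on this common clock. Suppose that the opponent and all observations are removed, so that a strategy is just an infinite word of actions. With a common clock, the two agents act as one and the problem is decidable. What happens if their clocks run at the same speed but differ by an unknown amount?

We prove that the problem becomes undecidable, even with two actions per agent. Safety is $\Pi^0_1$-complete. It is $\Sigma^0_1$-complete for finite-memory strategies, and some instances can be won only by non-computable strategies. Reachability is $\Sigma^1_1$-complete, whereas in the semantics of [9] it is recursively enumerable by König's lemma. We also prove that safety is decidable for one blind agent whose partners see the state and that agent's actions.

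Unknown clock offsets are the standard setting of blind rendezvous, where schedules are designed for one particular objective [8]. We know of no earlier treatment of the general decision problem. Two undecidability results are close to ours. Schewe and Finkbeiner [15] show that asynchronous synthesis is undecidable for two processes, but their scheduler intervenes throughout the run. Endrullis, Shallit and Smith [10] show that it is undecidable whether an automaton accepts some finite word paired with *some* shift of itself. Their automaton sees where both copies begin and can therefore test the shift. Ours sees neither beginning, and *every* shift has to succeed.

The lack of an origin is the main difficulty, as it is for the domino problem. Like Berger [3] and Robinson [14], we overcome it by forcing a hierarchy, which here is a Toeplitz word [11]. We use Minsky's encoding of two counters in one number [13], and multiplying a density by local rules is reminiscent of Kari's tilings [12]. The new step is to use the clock offset to select a level of the hierarchy, so that one finite automaton can check all the levels.

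## 2. Alternating-time Temporal Logic

Positions in words are numbered from $0$, the empty word is $\varepsilon$, and $u[i..]$ is the suffix of $u$ starting at position $i$. For words $t,t'$ of equal length, $t\otimes t'$ is the word of pairs of corresponding letters.

**ATL syntax.** Formulas are built from atomic propositions by Boolean connectives and the operators $\langle\!\langle A\rangle\!\rangle\bigcirc\varphi$, $\langle\!\langle A\rangle\!\rangle\Box\varphi$ and $\langle\!\langle A\rangle\!\rangle\varphi\,U\psi$, where $A$ is a team of agents. We write $\Diamond\psi$ for $\mathit{true}\,U\psi$.

**ATL semantics.** As in [9], a concurrent game structure $\mathcal G$ has a finite set $S$ of states labeled by atomic propositions, finitely many agents, and an equivalence $\sim_i$ on $S$ for each agent $i$. Each agent has a finite non-empty set of available actions at each state, and this set is constant on $\sim_i$-classes. A state and a tuple of available actions determine the next state.

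A strategy $\sigma_i$ maps each history in $S^+$ to an action available at its last state. It must agree on histories of equal length that are componentwise $\sim_i$-equivalent. For a team strategy $\sigma_A=(\sigma_i)_{i\in A}$, the set $out(s,\sigma_A)$ consists of the plays from $s$ in which the team follows $\sigma_A$. In the usual semantics $\models_{iR}$, a formula $\langle\!\langle A\rangle\!\rangle\psi$ holds at $s$ if, for some $\sigma_A$, all these plays satisfy $\psi$.

Now let each agent enter the game with a past of his own. For $\alpha\in S^*$, define the strategy $\sigma_i^\alpha$ by $\sigma_i^\alpha(\beta)=\sigma_i(\alpha\beta)$. The *unsynchronised semantics* $\models_{iU}$ is obtained by replacing $out(s,\sigma_A)$ with

$$\bigcup_{(\alpha_i)_{i\in A}} out\big(s,(\sigma_i^{\alpha_i})_{i\in A}\big).$$

Under perfect information the two semantics agree, because memoryless strategies suffice for ATL [2].

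**Blind agents.** Agent $i$ is *blind* if $\sim_i$ is $S\times S$, and *perfectly informed* if $\sim_i$ is the identity. A blind agent's strategy is an infinite word $u$, and a past of length $n$ turns it into $u[n..]$. The finite-memory strategies of a blind agent are the ultimately periodic words.

A *blind structure* has exactly two agents, both blind, with a common action set $\Lambda$. It is thus a complete deterministic automaton over $\Lambda\times\Lambda$ with labeled states. A pair $(u,v)$ wins for $\psi$ from $s$ if, for all $i,i'\ge0$, the run from $s$ on $u[i..]\otimes v[i'..]$ satisfies $\psi$.

**Remark 1.** For atomic $p$, the problem $(\mathcal G,s)\models_{iU}\langle\!\langle A\rangle\!\rangle\Box p$ is in $\Pi^0_1$. Indeed, a losing strategy is refuted by its values on finitely many histories. The finite restrictions of strategies that are not yet refuted form a computable, finitely branching tree, and König's lemma applies.

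In a blind structure, the existence of an ultimately periodic winning pair is in $\Sigma^0_1$, since such a pair has finitely many pairs of suffixes. The existence of a pair winning for $\Diamond p$ is in $\Sigma^1_1$ by its definition.

## 3. Undecidability of Model Checking $ATL_{iU}$

We reduce from two-counter machines, keeping the counters $a,b$ in one register $K=2^a3^b$. A machine $M$ has finitely many states, an initial state $q_0$, and a finite set $\Delta$ of instructions. Each instruction *leaves* some state. It is either a *stop* instruction, or it has a target state and performs one of the following operations, where $p\in\{2,3\}$:

- multiply $K$ by $p$;
- divide $K$ by $p$, which is enabled only if $p\mid K$;
- test that $p\nmid K$, which is enabled only in that case and leaves $K$ unchanged.

The *multiplier* of these operations is $p$, $1/p$ and $1$, respectively. Let $\Delta_0$ be the set of instructions leaving $q_0$.

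A *run* is a sequence $(\delta_0,K_0),(\delta_1,K_1),\dots$ with $\delta_0\in\Delta_0$ and $K_0=1$. Each $\delta_j$ is enabled at $K_j$, the instruction $\delta_{j+1}$ leaves the target of $\delta_j$, and $K_{j+1}$ is $K_j$ times the multiplier of $\delta_j$. A run is *complete* if it is infinite or ends with a stop instruction. It is *recurring* if $\delta_j\in\Delta_0$ for infinitely many $j$. We use three standard facts.

- **(M1)** From a Turing machine $T$ one can compute a deterministic $M$ whose maximal run ends with a stop instruction if $T$ accepts the empty word, is not complete if $T$ rejects it, and is infinite otherwise [13].
- **(M2)** Some $M$ without stop instructions has infinite runs but no computable one. It guesses a branch of Kleene's infinite computable binary tree without computable infinite branches, and blocks on leaving the tree.
- **(M3)** The existence of a recurring run is $\Sigma^1_1$-hard for nondeterministic machines without stop instructions [1].

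### Intuition

Consider the periodic pattern $\mathtt{1\,2\,3\,\_\,1\,2\,3\,\_}\cdots$. Fill its holes with the same pattern, fill the remaining holes with it again, and so on. Level $j$ of the resulting word occupies positions spaced $4^j$ apart.

Suppose that two copies are played with offset $4^je$, where $4\nmid e$. They agree on all levels below $j$. An automaton that ignores agreements therefore sees level $j$ as if it were level $0$, without having to count to $4^j$. If $e\equiv2\pmod4$, it sees the following:

$$\begin{array}{l|cccc}\text{agent 1}&\mathtt 1&\mathtt 2&\mathtt 3&\text{hole}\\ \text{agent 2}&\mathtt 3&\text{hole}&\mathtt 1&\mathtt 2\end{array}$$

Here every hole faces a $\mathtt2$. The automaton can therefore recover the contents of the holes and check level $j+1$. It can also recognise this alignment, and it raises no objection in the others.

Level $j$ will carry step $j$ of a run: every $K_j$-th $\mathtt1$ of that level is replaced by $\delta_j$. Comparing the two agents forces these marks to be evenly spaced. Comparing two consecutive levels forces the correct ratio $K_{j+1}/K_j$.

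### Construction of the game structures associated to $M$

Put $\Gamma=\Delta\cup\{\mathtt1\}$ and $\Lambda=\Gamma\cup\{\mathtt2,\mathtt3\}$. The letters of $\Gamma$ have *digit* $1$, and $\mathtt2,\mathtt3$ have digits $2,3$. The *type* of a pair of letters is its pair of digits. A pair is *visible* if its two digits differ. Let $\partial$ be the morphism that erases the invisible pairs.

A word of length at least $5$, possibly infinite, is *layered* if it is a factor or suffix of a word in $(\Gamma\,\mathtt2\,\mathtt3\,\Lambda)^\omega$. The factor $\mathtt{23}$ then occurs in it, and only at the displayed places. Hence every position has a well-defined *phase*, namely $1,2,3,0$ in the displayed order. Two layered factors of a word that overlap in at least five letters therefore have a layered union.

Positions of phase $1$ are *cells*, and positions of phase $0$ are *holes*. A *mark* is a cell holding an instruction. For a layered word $t$, let $h(t)$ be the word written in its holes. Two layered words of equal length are *opposite* if their phases differ by $2$.

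A *window* is a layered word that does not begin with $\mathtt2$, has exactly $25$ marks, and ends with a mark. A *test* is a word $t\otimes t'$ where $t$ is a window and $t'$ is opposite to $t$. Let $\delta$ be the instruction at the first mark of $t$, and let the second mark be $K$ cells later. The test *passes* if the following conditions hold.

- **(T1)** All marks of $t$ hold $\delta$. If $\delta$ tests non-divisibility by $p$, then $p\nmid K$.
- **(T2)** If $t'$ has a mark two positions after the first mark of $t$, then this mark holds $\delta$, and the next mark of $t'$ is two positions after the second mark of $t$.
- **(T3)** If $\delta$ has target $q$ and multiplier $m$, then $h(t)$ is layered and all its marks hold instructions leaving $q$. Exactly $6/m$ of these marks lie between the first and last marks of $t$.

Let $E$ consist of the tests that fail, together with the words obtained from them by exchanging the two components. Checking (T1)–(T3) requires only phases, bounded counting, and counting modulo $2$ or $3$. So $E$ is regular, effectively in $M$.

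The set of *forbidden words* is $F=F_0\cup F_1$, where:

- $F_0$ consists of the words $t\otimes t'$ of length $6$ in which $t$ or $t'$ is not a factor of a word in $(\Delta_0\,\mathtt2\,\mathtt3\,\Lambda)^\omega$;
- $F_1$ consists of the words $w$ that end with a visible pair and satisfy $\partial(w)\in\partial(E)$.

This set is also effectively regular. A pair $(u,v)$ of infinite words is *$F$-free* if no word $u[i..]\otimes v[i'..]$ has a prefix in $F$.

Let $\mathcal G_M$ be the minimal deterministic automaton for the words with a factor in $F$, and label its non-accepting states by $ok$. A pair wins for $\Box ok$ from its initial state exactly when it is $F$-free.

For reachability, call a word $w$ over $\Lambda\times\Lambda$ *successful* if $|w|\ge6$ and one of the following holds.

- **(S1)** Two consecutive pairs of $\partial(w)$ both contain the letter $\mathtt2$.
- **(S2)** The word $w$ contains at least $25$ pairs from $\Delta\times\{\mathtt3\}$, at least $25$ pairs from $\{\mathtt3\}\times\Delta$, and a visible pair whose first component is in $\Delta_0$.

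Let $\mathcal H_M$ be the minimal deterministic automaton for the words having a successful prefix with no factor in $F$. Label its accepting state by $goal$. In both structures the accepting state is absorbing.

### Proof of correctness

**Claim 1.** *Let $t,t'$ be layered words of equal length, and let the phase of $t'$ exceed that of $t$ by $\theta$ modulo $4$.*

1. *If $\theta=0$, visible pairs occur only in holes, so $\partial(t\otimes t')=\partial(h(t)\otimes h(t'))$.*
2. *If $\theta$ is odd, the types $(1,3)$ and $(3,1)$ do not both occur. If the words are also infinite, some prefix of $t\otimes t'$ satisfies (S1).*
3. *If $\theta=2$, every invisible pair is $(\mathtt2,\mathtt2)$, and no prefix satisfies (S1). Moreover, $\partial$ is injective on the words of this kind that begin and end with a visible pair.*

*Proof.* Part 1 is immediate. For the other values of $\theta$, the types at the phases $1,2,3,0$ of $t$ are as follows, where $*$ is an arbitrary digit:

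$$\begin{array}{c|cccc}\theta=1&(1,2)&(2,3)&(3,*)&(*,1)\\ \theta=2&(1,3)&(2,*)&(3,1)&(*,2)\\ \theta=3&(1,*)&(2,1)&(3,2)&(*,3)\end{array}$$

The type $(1,3)$ is absent from the first row, and $(3,1)$ is absent from the last. Both rows have two adjacent visible pairs containing $\mathtt2$.

In the middle row, visible pairs without $\mathtt2$ alternate with pairs containing $\mathtt2$. The word is recovered from its image under $\partial$ by inserting $(\mathtt2,\mathtt2)$ between any two consecutive pairs that contain no $\mathtt2$. ∎

In particular, every test begins and ends with a visible pair and contains both types $(1,3)$ and $(3,1)$.

We first build strategies from a complete run $(\delta_j,K_j)_j$. For each step $j$, define $U_j$ on the positive integers by

$$U_j(4n+1)=\begin{cases}\delta_j&\text{if }K_j\mid n,\\ \mathtt1&\text{otherwise,}\end{cases}$$

$$U_j(4n+2)=\mathtt2,\qquad U_j(4n+3)=\mathtt3,\qquad U_j(4n)=U_{j+1}(n).$$

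If the run stops at step $J$, let $U_{J+1}$ be constantly $\mathtt2$. For $c\ge1$, put

$$U_j^c=U_j(c)\,U_j(c+5)\,U_j(c+10)\cdots.$$

The stride $5$ will let us avoid perfect alignment in Claim 4.

Since $5\equiv1\pmod4$ and $5$ is coprime to $K_j$, the word $U_j^c$ is layered for each step $j$. Its marks hold $\delta_j$ and occupy every $K_j$-th cell. Its hole word is $U_{j+1}^{c'}$ for some $c'$, and every suffix of $U_j^c$ is again a word of the form $U_j^{c''}$.

Write a non-zero offset as $4^je$ with $4\nmid e$. If the run has a step $j$, then $j$ applications of Claim 1(1) give some $c_j$ with

$$\partial\big(U_0^c\otimes U_0^{c+4^je}\big)=\partial\big(U_j^{c_j}\otimes U_j^{c_j+e}\big).\tag{1}$$

The two words on the right have phase difference $e$ modulo $4$. If the run stops before step $j$, or if the offset is zero, there are no visible pairs at all.

**Claim 2.** *For a complete run and any $c,c'\ge1$, the pair $(U_0^c,U_0^{c'})$ is $F$-free. Both words are periodic if the run is finite.*

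*Proof.* The words of $F_0$ do not occur, because $K_0=1$ and $\delta_0\in\Delta_0$.

Suppose that a word of $F_1$ occurs. Passing to suffixes, we may assume that it is a prefix of $U_0^c\otimes U_0^{c'}$. Then for some $k\in E$, the word $\partial(k)$ is a prefix of the right-hand side of (1). It contains both types $(1,3)$ and $(3,1)$, so $e\equiv2\pmod4$ by Claim 1(2). By the injectivity in Claim 1(3), $k$ itself is a factor of $U_j^{c_j}\otimes U_j^{c_j+e}$.

It remains to see that every test formed from factors of these two words, in either order, passes. Conditions (T1) and (T2) hold because $\delta_j$ is enabled at $K_j$ and both words have marks $\delta_j$ at every $K_j$-th cell.

For (T3), let $m$ be the multiplier of $\delta_j$. There are $24K_j$ holes between the first and last marks of a window. They contain $6K_j$ consecutive cells of the next level, and hence exactly $6K_j/K_{j+1}=6/m$ of its marks. These hold $\delta_{j+1}$, which leaves the target of $\delta_j$. So the test passes, a contradiction.

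If the run stops at $J$, periodicity follows by downward induction from $U_{J+1}$. ∎

We now extract a run from arbitrary winning strategies. For a layered infinite word $x$, let $h'(x)$ be obtained by deleting the first letter of $x$ if it is $\mathtt2$, and then applying $h$.

**Claim 3.** *Let $(u,v)$ be $F$-free. Then $M$ has a complete run $(\delta_j,K_j)_j$ with the following property. For every step $j$, the words $u_j,v_j$ given by*

$$u_0=u,\quad v_0=v,\quad u_{j+1}=h'(u_j),\quad v_{j+1}=h'(v_j)$$

*are layered and have infinitely many marks, all holding $\delta_j$, with consecutive marks $K_j$ cells apart.*

*The run is computable from either of $u,v$. It is finite if either word is ultimately periodic.*

*Proof.* Since $F_0$ is avoided, $u_0$ and $v_0$ are layered and all their cells hold instructions from $\Delta_0$. Suppose inductively that $u_k,v_k$ are layered for $k\le j$, and that $u_j,v_j$ have infinitely many marks.

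*All tests at level $j$ pass.* Let $t\otimes t'$ be a test formed from factors of $u_j$ and $v_j$. If $j>0$, take the factors of $u_{j-1}$ and $v_{j-1}$ that extend from the first to the last of the corresponding holes. Both begin in phase $0$, so Claim 1(1) applies to them.

Repeating this down to level $0$ gives factors of $u$ and $v$ whose word of pairs ends with a visible pair and has image $\partial(t\otimes t')$. If the test failed, this word would be in $F_1$. The same argument applies with the agents exchanged.

*The marks are evenly spaced.* Every window of $u_j$ can be completed to a test by a factor of $v_j$. By (T1), all marks of $u_j$ hold the same instruction $\delta_j$.

Fix a mark of $v_j$ outside its first two positions, and let the next mark be $K_j$ cells later. Given any mark of $u_j$, take the window starting there. Pair it with the factor of $v_j$ starting two positions before the fixed mark. By (T2), the fixed mark holds $\delta_j$, and the next mark of $u_j$ comes $K_j$ cells later.

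Thus all gaps in $u_j$ equal $K_j$. By symmetry, all marks of $v_j$ hold one instruction and all its gaps are equal, and these must be $\delta_j$ and $K_j$. Note that $K_0=1$. If $\delta_j$ is a non-divisibility test, it is enabled at $K_j$ by (T1).

*The next level exists.* If $\delta_j$ is a stop instruction, the run is complete. Otherwise let $m$ be its multiplier. A layered word contains no factor $\mathtt{22}$. So after the possible deletion of an initial $\mathtt2$, the word $u_j$ begins with a window.

Consider this window and the windows starting at the successive marks. Their hole words cover $u_{j+1}$, and consecutive ones overlap in at least $23$ letters. By (T3), $u_{j+1}$ is layered and has infinitely many marks, all holding instructions that leave the target of $\delta_j$. The same holds for $v_{j+1}$. This continues the induction and provides $\delta_{j+1}$ and $K_{j+1}$.

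*The register is updated correctly.* Among the positions of $u_j$, the marks of $u_j$ have density $1/(4K_j)$ and the marks of $u_{j+1}$ have density $1/(16K_{j+1})$. By (T3), these densities are in the ratio $24:(6/m)$. Hence $K_{j+1}=mK_j$. Since $K_{j+1}$ is an integer, a division instruction is enabled at $K_j$. We have therefore obtained a complete run.

The word $u_j$ is computable from $u$ uniformly in $j$, and its first two marks give $\delta_j$ and $K_j$. If $u_j$ has an ultimate period $P$, uniqueness of phases gives $4\mid P$, and then $u_{j+1}$ has ultimate period $P/4$. This cannot continue forever. Both arguments also apply to $v$. ∎

**Claim 4.** *Suppose that $M$ has no stop instructions. Some pair wins for $\Diamond goal$ from the initial state of $\mathcal H_M$ if and only if $M$ has a recurring run.*

*Proof.* Given a recurring run, take $u=U_0^1$ and $v=U_0^2$. This pair is $F$-free by Claim 2. Any pair of suffixes has the form $(U_0^c,U_0^{c'})$ with $c\not\equiv c'\pmod5$. Its offset is therefore non-zero, and (1) applies.

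If $e$ is odd, (S1) eventually holds. If $e\equiv2\pmod4$, the marks of the two words at level $j$ supply infinitely many pairs in $\Delta\times\{\mathtt3\}$ and in $\{\mathtt3\}\times\Delta$. Choose $k\ge j$ with $\delta_k\in\Delta_0$. This instruction occurs in $U_j^{c_j}$, and its pair is visible by Claim 1(3). Hence (S2) eventually holds, and $(u,v)$ wins.

Conversely, let $(u,v)$ win. We first observe that no proper prefix of a forbidden word $w$ is successful. For $w\in F_0$ this follows from its length. For $w\in F_1$, condition (S1) is excluded by Claim 1(3). Moreover, $w$ has exactly $25$ pairs in one of the sets $\Delta\times\{\mathtt3\}$ and $\{\mathtt3\}\times\Delta$, and the last of them is its final letter. This excludes (S2) for proper prefixes.

Consequently, a play starting at an occurrence of a forbidden word never reaches $goal$. So $(u,v)$ is $F$-free, and Claim 3 gives an infinite run.

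Regard each $u_j$ as a subsequence of $u$. Its positions form an arithmetic progression of difference $4^j$, so at most one position of $u$ belongs to every $u_j$. Call that position *exceptional*. An instruction in a hole of $u_j$ survives in $u_{j+1}$, because $h'$ discards only the letter $\mathtt2$ from the holes. Hence any non-exceptional occurrence of an instruction in $u_j$ is a mark of some $u_k$ with $k\ge j$.

Fix $j$, and choose opposite suffixes of $u_j$ and $v_j$, the first starting beyond the exceptional position if there is one. Start a play at the corresponding positions of $u$ and $v$. By Claim 1(1), its visible pairs are exactly those of the chosen suffixes.

By Claim 1(3), the play never satisfies (S1), so it must satisfy (S2). Thus $u_j$ has a non-exceptional occurrence of an instruction from $\Delta_0$, and $\delta_k\in\Delta_0$ for some $k\ge j$. As $j$ was arbitrary, the run is recurring. ∎

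**Claim 5.** *Each of $\mathcal G_M$ and $\mathcal H_M$ can be effectively replaced by a blind structure with action set $\{0,1\}$. Winning pairs translate in both directions, word by word, preserving computability and ultimate periodicity.*

*Proof.* Let $\Lambda=\{a_1,\dots,a_r\}$, and encode $a_k$ by $110^k10^{r+1-k}$. All codewords have length $\ell=r+4$. In a concatenation of codewords, $11$ occurs exactly at their beginnings.

The new structure stores the first $2\ell$ action pairs, in states labeled $ok$ but not $goal$. It then proceeds as follows.

- If either stored word is not a factor of a concatenation of codewords, it enters an unlabeled sink.
- Otherwise, if the codeword boundaries of the two words differ, it enters a sink labeled both $ok$ and $goal$.
- Otherwise, it simulates the old structure on the decoded pairs from the first boundary onward, and shows the label of the simulated state. An undecodable block leads to the unlabeled sink.

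The delay loses nothing, because the old accepting state is absorbing. So the encoding of a winning pair wins.

Conversely, in a winning binary pair every factor of length $2\ell$ passes the first check, since a play may start there. After fewer than $\ell$ initial letters, each word is therefore a concatenation of codewords. The plays starting at codeword boundaries show that the decoded pair wins. ∎

Putting the claims together, we obtain the main result.

**Theorem 1.** *Consider structures with exactly two agents, both blind and with two actions each, under the semantics $\models_{iU}$.*

1. *Model checking $\langle\!\langle\{1,2\}\rangle\!\rangle\Box ok$ is $\Pi^0_1$-complete.*
2. *The existence of finite-memory winning strategies for $\Box ok$ is $\Sigma^0_1$-complete. The instances having such strategies are recursively inseparable from those having no winning strategies.*
3. *In some structure, $\langle\!\langle\{1,2\}\rangle\!\rangle\Box ok$ holds, but both strategies of every winning pair are non-computable.*
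4. *Model checking $\langle\!\langle\{1,2\}\rangle\!\rangle\Diamond goal$ is $\Sigma^1_1$-complete.*

*Proof.* The upper bounds are in Remark 1, and Claim 5 reduces the number of actions to two.

Take $M$ from (M1). By Claims 2 and 3, $\mathcal G_M$ has a periodic winning pair if $T$ accepts, and no winning pair if $T$ rejects. If $T$ diverges, it has winning pairs, none of them ultimately periodic. This proves parts 1 and 2, since the accepting and the rejecting Turing machines are recursively inseparable.

Part 3 follows from (M2) and Claims 2 and 3. Part 4 follows from (M3) and Claim 4. ∎

**Remark 2.** Safety remains undecidable if agent 2 starts his word when the game starts and only agent 1 has an unknown past. Suppose that $(u,v)$ wins in $\mathcal G_M$ for all offsets $(i,0)$. Then no forbidden word occurs at positions $(i,i')$ with $i\ge i'$. Let $u'$ be a limit point of the sequence of suffixes of $u$. Every factor of $u'$ occurs arbitrarily late in $u$, so $(u',v)$ is $F$-free.

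Safety also remains undecidable if both agents must use the same word, by Claim 2 with $c=c'$. In contrast, if only offsets with $|i-i'|\le b$ are considered, for a given $b$, the winning pairs of a blind structure form an effectively $\omega$-regular set. Safety and reachability are then decidable.

**Remark 3.** It is undecidable whether a given one-dimensional sofic shift over a product alphabet contains a product $X\times Y$ of two non-empty subshifts. Take the sofic shift of bi-infinite words avoiding $F$. If it contains such a product, the right halves of any $x\in X$ and $y\in Y$ form an $F$-free pair. Conversely, given an $F$-free pair $(u,v)$, let $X$ and $Y$ consist of the bi-infinite words all of whose factors occur in $u$ and in $v$, respectively.

## 4. Decidability with One Blind Agent

Let the team $A$ consist of a blind agent $1$ and a set $B$ of perfectly informed agents. There may be any number of opponents. Assume that the state *records* agent 1's last action. That is, there is a map $rec$ on states such that $rec(s')=a$ whenever a transition in which agent 1 plays $a$ leads to $s'$.

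The *record* of a history $s_0\cdots s_n$ is $rec(s_1)\cdots rec(s_n)$. The agents in $B$ can read the record, but they need not know where their private pasts end and the real play begins.

**Claim 6.** *If $(\mathcal G,s_0)\models_{iU}\langle\!\langle A\rangle\!\rangle\Box p$ with $p$ atomic, then there is a winning strategy in which agent 1 plays a periodic word and the agents in $B$ consult only a bounded number of recent states.*

*Proof.* Let $u$ be agent 1's word in a winning strategy. The orbit closure of $u$ contains a minimal subshift. Let $L$ be its set of factors. Every word of $L$ is a factor of $u$, and every $w\in L$ has an extension $wr\in L$, with $r\ne\varepsilon$, that ends with $w$.

Consider the following perfect-information game on positions $(\beta,s)\in L\times S$. First $B$ chooses its actions. An adversary then chooses the opponents' actions and an action $a$ of agent 1 with $\beta a\in L$. The play moves to $(\beta a,s')$, where $s'$ is the resulting state. Let $W(\beta)$ be the set of states $s$ such that $B$ can keep $p$ true forever from $(\beta,s)$. Three properties follow.

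- We have $s_0\in W(\varepsilon)$. The agents in $B$ can follow their given strategies, since each word of $L$ is played by agent 1 after some past.
- We have $W(\beta)\subseteq W(\gamma\beta)$ whenever $\gamma\beta\in L$, since a longer word leaves the adversary fewer choices.
- If $s\in W(\beta)$, then $s$ satisfies $p$, and $B$ has a joint action $f(\beta,s)$ with the following property. For every $a$ with $\beta a\in L$, and all actions of the opponents, the next state is in $W(\beta a)$.

Choose $w\in L$ with $|W(w)|$ maximal. Then $W(\gamma w)=W(w)$ whenever $\gamma w\in L$. Choose $z=wr\in L$ ending with $w$, with $r\ne\varepsilon$.

Agent 1 will play $r^\omega$. An agent in $B$, at state $s$, looks for the shortest suffix $\beta$ of his record such that $\beta\in L$, $|\beta|<|z|$ and $s\in W(\beta)$. He plays his component of $f(\beta,s)$. If there is no such suffix, he plays a fixed action available at $s$.

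Fix arbitrary pasts. When agent 1 is about to play position $n$ of $r^\omega$, let $P_n$ be $w$ followed by the first $n\bmod|r|$ letters of $r$. We prove the following invariant:

> The current state belongs to $W(\beta)$ for some common suffix $\beta$ of $P_n$ and the record of the real play.

Initially it holds with $\beta=\varepsilon$. Suppose that it holds at some round. Then all agents in $B$ select the same suffix $\beta'$ of $\beta$, whatever their pasts. Let $a$ be agent 1's action. Since $P_na$ is a prefix of $z$, we have $\beta'a\in L$, and the next state lies in $W(\beta'a)$.

If $P_{n+1}=P_na$, the invariant is preserved. Otherwise $P_na=z$ and $P_{n+1}=w$, so $\beta'a$ and $w$ are both suffixes of $z$. If $\beta'a$ is a suffix of $w$, we use $\beta'a$. If not, it ends with $w$. Then $W(\beta'a)=W(w)$, and we use $w$.

The invariant thus holds forever, and every visited state satisfies $p$. ∎

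The strategies of the form given by Claim 6 can be enumerated. Each can be checked effectively, since varying the pasts produces only finitely many finite-memory strategies. So the positive instances are recursively enumerable. The negative instances are recursively enumerable by Remark 1. This gives:

**Theorem 2.** *Under $\models_{iU}$, model checking $\langle\!\langle A\rangle\!\rangle\Box p$ for atomic $p$ is decidable when $A$ consists of one blind agent and any number of perfectly informed agents, and the state records the blind agent's last action. Finite-memory strategies suffice.*

Recording actions in the state gives no information to a blind agent, so Theorem 1 also holds for structures that record them. For teams of blind and perfectly informed agents in such structures, safety is therefore decidable with at most one blind member and undecidable with two.

## 5. Conclusions

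In the construction of Dima and Ţiplea, two interlocking observations connect neighbouring tape cells. Once the common clock is dropped, observations are no longer needed for undecidability. A single unknown offset connects every part of one strategy with every part of the other. This suffices to force an infinite computation and, for reachability objectives, a recurrence condition on that computation.

Our proof of Theorem 2 gives no explicit complexity bound. We also leave open whether that theorem extends to reachability, or to teams whose one imperfectly informed member makes non-trivial observations.

## References

[1] R. Alur, T. A. Henzinger. A really temporal logic. *J. ACM* 41 (1994).

[2] R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49 (2002).

[3] R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66 (1966).

[4] R. Berthon, B. Maubert, A. Murano. Decidability results for ATL\* with imperfect information and perfect recall. arXiv:1805.12582.

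[5] D. Berwanger, A. B. Mathew. Infinite games with finite knowledge gaps. arXiv:1411.5820.

[6] D. Berwanger, A. B. Mathew, M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. arXiv:1506.03883.

[7] B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561.

[8] S. Chen, A. Russell, A. Samanta, R. Sundaram. Deterministic blind rendezvous in cognitive radio networks. arXiv:1401.7313.

[9] C. Dima, F. L. Ţiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225.

[10] J. Endrullis, J. Shallit, T. Smith. Undecidability and finite automata. arXiv:1702.01394.

[11] K. Jacobs, M. Keane. 0-1-sequences of Toeplitz type. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 13 (1969).

[12] J. Kari. A small aperiodic set of Wang tiles. *Discrete Math.* 160 (1996).

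[13] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[14] R. M. Robinson. Undecidability and nonperiodicity for tilings of the plane. *Invent. Math.* 12 (1971).

[15] S. Schewe, B. Finkbeiner. Synthesis of asynchronous systems. *LOPSTR* 2006.

[16] S. Vester. Alternating-time temporal logic with finite-memory strategies. arXiv:1307.4476.
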